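\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tb}{\operatorname{tb}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Arbitrarily accurate memoryless formations of nonholonomic mobile robots under arbitrary reference input}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} A nonholonomic mobile robot can keep a constant pose relative to an arbitrarily moving leader only if the two are abreast. This paper shows that the restriction disappears under any positive tolerance, even when no memory is allowed. For every relative pose and every $\eps>0$, we construct a smooth map from the leader's pose to the follower's pose that has position and attitude errors below $\eps$ and turns every feasible trajectory into a feasible one. The construction rests on a general theorem: on a closed cooriented contact three-manifold, every diffeomorphism isotopic to the identity is a uniform limit of smooth, possibly noninvertible, contact maps. Next, a lower bound is proved. Suppose that the desired position has longitudinal offset $L>0$, the position error is at most $\eps<L$, and the attitude error never equals $\pi$. Then the map is singular somewhere, and for almost every follower position the leader poses that produce it form a knot of genus at least $L^2/\eps^2-1$. The threshold $L$ is sharp. Finally, approximate formation tracking on a directed acyclic graph with one root is reduced to single follower tracking. No new stabilizing feedback is proposed.

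\section{Introduction}

Leader-follower formation control usually has two stages. The leader's motion is first converted into a desired trajectory for each follower, and a tracking controller is then applied. For robots that cannot slip sideways, the first stage is already difficult, because a frame fixed to the leader generally does slip.

He and Geng \cite{HG} take this route and ask for a formation under arbitrary reference input. Their desired trajectory is $g_0\bar g$, where $g_0$ is the leader's pose and $\bar g$ is constant. To remove the slip, they determine the attitude in $\bar g$ from the leader's velocity. Unless the robots are abreast, that attitude varies with the leader's curvature and has no continuous extension to zero velocity. In fact, only abreast formations can be exact for all references, as recalled in Section 2.3. The constraints that rigid formations put on the motion are analyzed in \cite{Peng}.

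Several approaches give up exactness. In \cite{KLB}, the formation bends along the reference path. The transverse function method \cite{MS} follows any trajectory, feasible or not, with any prescribed accuracy, by means of an additional phase variable governed by a differential equation. In \cite{GZ}, leader-following is treated with controls that oscillate in time. These results leave three aspects open.

Firstly, the follower's pose in these approaches depends on a path, an internal state or a clock. When the leader returns to a pose, the follower need not return to its own. One would like it to do so, a property called repeatability in the theory of manipulators \cite{SY}. The follower's pose must then be a function of the leader's pose alone, and this function must preserve the nonholonomic constraint. In geometric language, it is a contact map.

Secondly, the known theory of contact maps suggests that this is too much to ask. By Eliashberg's rigidity theorem, a diffeomorphism that is a uniform limit of contact diffeomorphisms is itself contact; see \cite{MSp,DRS} for proofs. Invertible maps therefore cannot approximate an infeasible formation. Wenger and Young \cite{WY} obtain flexibility for H\"older maps into the Heisenberg group with exponent below $2/3$, but such regularity does not give the follower a velocity.

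Thirdly, the rigidity theorem is qualitative. It does not say how large the formation error of an invertible map must be, or what a more accurate map must look like.

This paper makes three contributions.

\begin{itemize}
\item Rigidity is shown to fail for $C^\infty$ contact maps once invertibility is dropped. On a closed cooriented contact three-manifold, they approximate every diffeomorphism isotopic to the identity (Theorem \ref{th_dense}). Hence every formation has memoryless laws of every accuracy (Theorem \ref{th_single}).

\item Among laws whose attitude error never equals $\pi$, the least position error of a nonsingular law is exactly the longitudinal offset $L$. Any such law with position error at most $\eps<L$ has knotted level curves, of genus at least $L^2/\eps^2-1$ (Theorem \ref{th_lower}).

\item The reduction of formation tracking to single follower tracking, which is the aim of \cite[Section 3.3]{HG}, is established for all reference inputs up to any positive tolerance (Theorem \ref{th_net}).
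\end{itemize}

To our knowledge, the approximation theorem and its consequence for formations are new. The construction collapses neighborhoods of feasible curves onto those curves, and ties knots in the thin tubes that remain. Several ingredients have precedents. Pushing a contact manifold toward a Legendrian graph comes from Giroux's theory \cite{Giroux}. Collapsing onto horizontal graphs is used in \cite{WY}, and strong contraction near a Legendrian submanifold is used in \cite{Usher}. The passage from special flows to all flows follows the idea of Gromov's maximality theorem, as described in \cite{MSp}. The lower bound adapts the use of the Thurston--Bennequin inequality in \cite{DRS} to maps that need not be injective.

Section 2 gives the preliminaries and states the problem. Section 3 contains the construction, the lower bound and the network result. Worked examples follow in Section 4, and Section 5 concludes.

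\section{Preliminaries and Problem Formulation}

Throughout, smooth means $C^\infty$, cutoff functions take values in $[0,1]$, and $K_s$ is the closed $s$-neighborhood of a set $K\subset\R^2$.

\subsection{Robots described in SE(2)}

A pose is an element $g=(p,\theta)$ of $G=\mathrm{SE}(2)=\R^2\times S^1$, where $S^1=\R/2\pi\Z$. Let $R_\theta$ be the rotation through $\theta$, with columns $T=T_\theta$ and $N=N_\theta$. We use the left-invariant distance
\[
\dist\big((p,\theta),(p',\theta')\big)=\max\{|p-p'|,\ |\theta-\theta'|\},
\]
with angles compared on the circle. Put
\[
V=T\cdot\partial_p,\qquad W=\partial_\theta,\qquad U=N\cdot\partial_p,\qquad \alpha=N\cdot dp .
\]
A robot has the second order dynamics
\begin{equation}\label{eq_sys}
\dot g=\omega W+vV,\qquad \dot\xi=u,\qquad \xi=(\omega,v).
\end{equation}
The nonholonomic constraint is $\alpha(\dot g)=0$. Given $a\in\R^2$, the \emph{coordinates centered at $a$} are
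\begin{equation}\label{eq_xyz}
(x,y,z)=\big(\theta,\ -(p-a)\cdot T,\ (p-a)\cdot N\big).
\end{equation}
In these coordinates $\alpha=dz-y\,dx$ and $|p-a|^2=y^2+z^2$.

\subsection{Contact maps and Legendrian curves}

A cooriented contact three-manifold is a three-manifold $M$ with a one-form $\alpha$ such that $\alpha\wedge d\alpha$ never vanishes. It is oriented by this volume form. The group $G$ is an example. An embedded curve tangent to $\ker\alpha$ is called Legendrian.

\begin{definition}
A smooth map $\Phi:M\to M$ is a \emph{contact map} if $\Phi^*\alpha=f\alpha$ for some function $f$, which may vanish. The interior of $\{f=0\}$ is denoted by $\Null(\Phi)$. A contact map that is a diffeomorphism is a \emph{contactomorphism}.
\end{definition}

Compositions of contact maps are contact maps, and
\begin{gather}
\Null(\Phi_1\circ\Phi_2)\supset\Null(\Phi_2)\cup\Phi_2^{-1}(\Null(\Phi_1)),\label{eq_null}\\
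\Phi^*(\alpha\wedge d\alpha)=f^2\,\alpha\wedge d\alpha.\label{eq_jac}
\end{gather}

The contact push-off of a Legendrian curve is a nearby copy displaced transversely to $\ker\alpha$. For a Legendrian knot in $S^3$, the linking number with this push-off is the Thurston--Bennequin number $\tb$. We need the following standard facts.

\begin{lemma}[\cite{Geiges}, Chapters 2 and 3; \cite{EH}]\label{le_std}
In a cooriented contact three-manifold, the following hold.
\begin{enumerate}
\item[(a)] Each function $H$ determines a unique vector field $X_H$ with $\alpha(X_H)=H$ whose flow preserves $\ker\alpha$. Every contact isotopy is generated by a time-dependent function $H$, its Hamiltonian.
\item[(b)] Every point lies on a Legendrian knot. Any two Legendrian knots are related by a contactomorphism between neighborhoods of them.
\item[(c)] An embedded arc that is Legendrian near its ends can be uniformly approximated by Legendrian arcs that agree with it near its ends.
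\item[(d)] A Legendrian curve can be modified in an arbitrarily small ball so that its linking number with its contact push-off changes by $-1$ (a stabilization), or by $+2$ (a connected sum with the right-handed trefoil having $\tb=1$).
\end{enumerate}
\end{lemma}

On $G$, the vector field in (a) is
\begin{equation}\label{eq_XH}
X_H=H\,U-(WH)\,V+(VH)\,W .
\end{equation}
A diffeomorphism of the plane lifts to a contactomorphism of $G$ by acting on headings through its differential. The lifted flow of a planar vector field $\zeta$ has Hamiltonian $N\cdot\zeta(p)$.

\begin{lemma}[\cite{Rudolph}]\label{le_rud}
Give $S^3=\{(r_1e^{i\varphi_1},r_2e^{i\varphi_2}):r_1^2+r_2^2=1\}$ the contact form $r_1^2d\varphi_1+r_2^2d\varphi_2$. Every Legendrian knot satisfies $\tb\le 2g_4-1$, where $g_4$ is the least genus of a smooth connected orientable surface that it bounds in the four-ball.
\end{lemma}

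\subsection{Problem Formulation}

Let $\bar g=(\bar p,\bar\theta)$, with $\bar p=(\bar p_1,\bar p_2)$, be the desired pose of a follower in the leader's frame. We call $L=|\bar p_1|$ the longitudinal offset. The lateral velocity of $g_0\bar g$ is
\begin{equation}\label{eq_slip}
\omega_0\bar p_1\cos\bar\theta-(v_0-\omega_0\bar p_2)\sin\bar\theta .
\end{equation}
The formation requirement in \cite{HG} is that $g_0^{-1}g_1$ tend to the constant $\bar g$ and that the relative velocity tend to zero. For bounded $\xi_0$, this forces (\ref{eq_slip}) to tend to zero. Taking a periodic $\xi_0$ that visits both $(0,1)$ and $(1,0)$ gives $\sin\bar\theta=0$ and $L=0$. Thus no controller achieves any other constant formation for all references, and we have to allow an error.

\begin{definition}
A \emph{formation law} is a smooth map $\Phi=(P,\Theta):G\to G$ such that $\Phi(g_0(t))$ satisfies the nonholonomic constraint for every trajectory $g_0$ of (\ref{eq_sys}). Equivalently, it is a contact map of $G$. Its position and attitude errors at $(p,\theta)$ are $|P-p-R_\theta\bar p|$ and $|\Theta-\theta-\bar\theta|$.
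\end{definition}

Let the \emph{gain} $A(g)$ be the matrix of $d\Phi$ on $\ker\alpha$ in the basis $(W,V)$. Since $\Phi^*d\alpha=f\,d\alpha$ on $\ker\alpha$, we have $\det A=f$. The law is \emph{nonsingular} if $f$ never vanishes. The virtual leader $g_a=\Phi(g_0)$ obeys (\ref{eq_sys}) with
\begin{equation}\label{eq_ff}
\xi_a=A(g_0)\xi_0,\qquad
u_a=A(g_0)u_0+\big(\omega_0\,WA(g_0)+v_0\,VA(g_0)\big)\xi_0 .
\end{equation}
The problem is to determine how small the errors of a formation law can be, uniformly on $G$.

\section{Formation Law Design}

We first develop three local constructions and combine them into a law for one follower. We then prove the lower bound, and finally treat a network.

\subsection{Local Constructions}

If a smooth map $F$ violates the constraint only at points that it sends into $\Null(\kappa)$, where $\kappa$ is a contact map, then $\kappa\circ F$ is a contact map. We therefore look for contact maps near the identity with large null sets.

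\begin{lemma}[Collapsing Lemma]\label{le_tube}
Let $\Lambda$ be a Legendrian knot in a cooriented contact three-manifold. There are contact maps $c$ with $\Lambda\subset\Null(c)$ that are arbitrarily uniformly close to the identity and equal to it outside an arbitrarily small neighborhood of $\Lambda$.
\end{lemma}

\begin{proof}
We construct a contact map $c$ of $(\R^3,dz-y\,dx)$ that commutes with translations in $x$, is the identity for large $y^2+z^2$, and sends a neighborhood of the $x$-axis into that axis. This suffices. Indeed, conjugation by $(x,y,z)\mapsto(rx,ry,r^2z)$ makes the displacement and the width of the support $O(r)$ as $r\to0$. The conjugate descends to $x\in S^1$, and Lemma \ref{le_std}(b) transfers it to $\Lambda$.

For $\varphi\in S^1$, define
\[
b_1=3\sin\varphi\cos\varphi,\qquad b_2=\sin\varphi,\qquad b_3=(1+2\sin^2\varphi)\cos\varphi .
\]
Then $b_3'=b_2b_1'$ and $b_3-b_1b_2=\cos^3\varphi$. For $k\ge0$, put $q_k=b_3+k\cos^3\varphi$. A direct computation gives
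\[
q_kb_2'-b_2q_k'=1-2\sin^2\varphi+4\sin^4\varphi+k(\cos^4\varphi+3\sin^2\varphi\cos^2\varphi)>0 .
\]
The plane curve $(q_k,b_2)$ meets the positive horizontal axis only at $\varphi=0$. Hence its argument $\sigma_k$ is a diffeomorphism of $S^1$, depending smoothly on $k$.

Choose a smooth nondecreasing function $w_1(t)$ that equals $0$ for $t\le0$, $t^2e^{-1/t}$ for small $t>0$, and $1$ for $t\ge1$. Set
\[
w_2(t)=\exp\Big(1+\int_1^t\frac{ds}{w_1(s)}\Big)\quad(t>0),\qquad w_2(t)=0\quad(t\le0).
\]
For small $t>0$, $w_2$ is a constant multiple of $\exp(-e^{1/t})$, so $w_2$ is smooth. Moreover, $w_1w_2'=w_2$ everywhere, and $w_2=e^t$ for $t\ge1$.

Define two maps from $\R\times S^1\times\R$ to $\R^3$ by
\begin{align*}
E_0(\vartheta,\varphi,t)&=(\vartheta+b_1,\ e^tb_2,\ e^tb_3),\\
E_1(\vartheta,\varphi,t)&=(\vartheta+w_1b_1,\ w_2b_2,\ w_1w_2b_3).
\end{align*}
Since $\sigma_0$ is a diffeomorphism, $E_0$ is a diffeomorphism onto the complement of the $x$-axis. The identities above yield
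\[
E_0^*\alpha=e^t\,(q_0\,dt-b_2\,d\vartheta),\qquad
E_1^*\alpha=w_2\,(q_{w_1'(t)}\,dt-b_2\,d\vartheta).
\]
Let $E_2(\vartheta,\varphi,t)=(\vartheta,\sigma_{w_1'(t)}^{-1}(\sigma_0(\varphi)),t)$. It pulls the form in the second parentheses back to a positive multiple of the form in the first. Therefore $c=E_1\circ E_2\circ E_0^{-1}$ is a contact map off the axis. It is the identity where $t\ge1$.

Where $t\le0$, we have $c=(x-b_1(\varphi),0,0)$. Replace this by $(x-\chi(t)b_1(\varphi),0,0)$, where $\chi=1$ for $t\ge-1/2$ and $\chi=0$ for $t\le-1$. The new map extends smoothly across the axis. It still sends this region into the axis, so $c^*\alpha=0$ there.
\end{proof}

The next lemma enlarges the null set to a whole layer of attitudes, apart from thin tubes over finitely many positions. It is essential that these positions are fixed before the set $Z$ is given.

\begin{lemma}[Layer Lemma]\label{le_layer}
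Let $\Sigma\subset S^1$ be a closed arc shorter than $\pi$, let $I$ be a closed arc in its interior, and let $J$ be an open arc containing $\Sigma$. Let $K\subset\R^2$ be compact and $\eta>0$. There is a finite set $\Gamma\subset\R^2$ such that, for every compact $Z\subset(K\setminus\Gamma)\times I$, some contact map $\kappa$ of $G$ has the following properties:
\begin{enumerate}
\item[(i)] $Z\subset\Null(\kappa)$;
\item[(ii)] $\kappa$ is the identity outside a compact subset of $K_\eta\times J$;
\item[(iii)] $\kappa$ maps $\R^2\times J$ into itself and moves positions by at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(p,\theta)\mapsto(\nu p,\theta)$ is a contactomorphism for $\nu>0$. It is therefore enough to prove the lemma for one value $\eta=d$ that depends only on $I,\Sigma,J$. The general case follows by applying that result to $\nu K$, with $\nu=d/\eta$, and conjugating.

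Choose linear forms $s_1,s_2$ on $\R^2$ such that
\[
\Sigma=\{\theta:s_1(T)\ge0,\ s_2(T)\ge0\}.
\]
Let $\Gamma_0$ be the lattice $\{s_1,s_2\in\Z\}$, and put $\Gamma=\Gamma_0\cap K$. Take a closed arc $I'$ in the interior of $\Sigma$ and a cutoff $\chi(\theta)$ that is supported in $I'$ and equals one near $I$. Put $\ell=1+\max|\chi'|$. Choose $r>0$ so that the closed discs of radius $2\ell r$ about the lattice points are disjoint, and define
\[
Z_0=\{(p,\theta):\ \theta\in I',\ |p-a|\ge r\text{ for all }a\in\Gamma_0\}.
\]

\emph{1) Collapsing $Z_0$.} We work on the compact quotient $Q=(\R^2/\Gamma_0)\times S^1$. Let $\mathcal C\subset Q$ consist of the points with $\theta\in\Sigma$ that satisfy one of the conditions
\[
s_1(p)=\tfrac12,\ s_1(T)=0;\qquad s_2(p)=\tfrac12,\ s_2(T)=0;\qquad s_1(p)=s_2(p)=\tfrac12 .
\]
This is the union of two Legendrian circles and an arc of a third.

Each of these circles is locally the $x$-axis in $(\R^3,dz-y\,dx)$. A short segment of that axis lies on a small Legendrian knot: lift a simple closed curve in the $(x,z)$-plane having two cusps, no vertical tangents and a flat piece on $z=0$, and shrink it by a dilation. Thus $\mathcal C$ is covered by finitely many Legendrian knots $\Lambda_1,\dots,\Lambda_m$, with $\Lambda_i$ in a small open ball $B_i\subset(\R^2/\Gamma_0)\times J$.

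By Lemma \ref{le_tube}, choose successively contact maps $c_i$ that are compactly supported in $B_i$, map $B_i$ into itself, and satisfy $\Lambda_i\subset\Null(c_i)$. Take $c_i$ so close to the identity that it maps $\Lambda_1\cup\dots\cup\Lambda_{i-1}$ into $\Null(c_1\circ\dots\circ c_{i-1})$. By (\ref{eq_null}), the map $c=c_1\circ\dots\circ c_m$ satisfies $\mathcal C\subset\Null(c)$.

Consider the lift to $Q$ of the planar flow $\dot s_i=\sin2\pi s_i$, $i=1,2$. We claim that it carries $Z_0$ into $\Null(c)$ for large times. Let $\psi_t$ be the scalar flow and $\lambda=e^{2\pi t}$. From $\tan\pi\psi_t(s)=\lambda\tan\pi s$, we obtain
\[
\psi_t'(s)=\frac{\lambda}{\cos^2\pi s+\lambda^2\sin^2\pi s}
=\lambda\cos^2\pi\psi_t(s)+\lambda^{-1}\sin^2\pi\psi_t(s).
\]
Take a sequence of points of $Z_0$ and times tending to infinity such that the images converge. After passing to a subsequence and possibly exchanging the indices, $s_1(p)$ stays away from $\Z$. Then $\psi_t(s_1(p))\to\frac12$ modulo one, and $\psi_t'(s_1(p))\to0$.

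If the second coordinate of the limit is also $\frac12$, the limit lies in $\mathcal C$, because the flow preserves $\{\theta\in\Sigma\}$. Otherwise $\psi_t'(s_2(p))\to\infty$. The new heading has components proportional to $\psi_t'(s_i(p))\,s_i(T)$, and $s_2(T)$ is bounded below by a positive number on $I'$. So the limiting heading satisfies $s_1(T)=0$, and the limit again lies in $\mathcal C$. The claim follows by compactness.

Multiply the Hamiltonian of this flow by a cutoff in $\theta$ that equals one near $\Sigma$ and is compactly supported in $J$. Call the result $H$. The flow is unchanged on $\{\theta\in\Sigma\}$. Hence, for a fixed large time $t_0$, the time-$t_0$ map $\Psi$ of $X_H$ satisfies
\begin{equation}\label{eq_Z0}
Z_0\subset\Null(c\circ\Psi).
\end{equation}
Lift these maps periodically to $G$. Let $d_0$ be $t_0$ times the maximal position speed of $X_H$, plus the sum of the diameters of the $B_i$. Nothing in this step depends on $K$ or $Z$.

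\emph{2) Moving $Z$ into $Z_0$.} For $a\in\Gamma_0$, use the coordinates (\ref{eq_xyz}) and set
\[
S_\tau(x,y,z)=(x,\ \mu y+\mu'z,\ \mu z),\qquad \mu(x)=1-\tau\chi(x),\quad 0\le\tau<1 .
\]
Then $S_\tau^*\alpha=\mu\alpha$. This isotopy preserves $\theta$ and multiplies $|p-a|$ by at most $\ell$. For $\theta\in I$, it multiplies $|p-a|$ by exactly $1-\tau$.

Multiply its Hamiltonian $-\chi z/\mu$ by a cutoff in $p$ that equals one near $\{|p-a|\le\ell r\}$ and is supported in $\{|p-a|<2\ell r\}$. Do this for every lattice point $a\in K_{2\ell r}$. The resulting contactomorphism $S$ at time $\tau$ is supported in the disjoint cylinders $\{|p-a|\le2\ell r,\ \theta\in I'\}$. On each set $\{|p-a|\le r\}$ with $a\in K_{2\ell r}$, it agrees with $S_\tau$.

Choose $\tau$ so that $(1-\tau)r$ is smaller than the distance from $\Gamma_0$ to the positions in $Z$. Let $g\in Z$. The attitude of $S^{-1}(g)$ lies in $I'$. Suppose that its position is within $r$ of a lattice point $a$. Then $a\in K_{2\ell r}$, so $S^{-1}(g)$ has the same attitude as $g$, which lies in $I$. The position of $g$ is therefore within $(1-\tau)r$ of $a$, a contradiction. Hence
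\[
S^{-1}(Z)\subset Z_0\cap(K_{4\ell r}\times S^1).
\]

\emph{3) Localization.} Put $d_1=4\ell r+d_0+1$. Multiply $H$ by a cutoff in $p$ that equals one on $K_{d_1}$ and vanishes outside $K_{d_1+1}$. By (\ref{eq_XH}), this does not increase the position speed. Let $\tilde\Psi$ be the new time-$t_0$ map. Keep each $c_i$ only on the lifts of $B_i$ that meet $K_{d_1}\times S^1$, and replace it by the identity elsewhere. Let $\tilde c$ be the resulting composition.

By the choice of $d_1$, the maps $\tilde c\circ\tilde\Psi$ and $c\circ\Psi$ agree near $S^{-1}(Z)$. Thus $\kappa=\tilde c\circ\tilde\Psi\circ S^{-1}$ satisfies (i) by (\ref{eq_Z0}). It satisfies (ii) and (iii) with $d=d_1+d_0+1$.
\end{proof}

The constraint still has to be repaired along the arcs over $\Gamma$. The obstruction is an integer, and knots remove it.

\begin{lemma}[Knotting Lemma]\label{le_arc}
Let $B=\Delta\times I\subset G$, where $\Delta$ is a closed disc with center $a$ and $I$ is a closed arc. Let $\gamma=\{a\}\times I$. Let $\alpha'$ be a contact form on $B$ that is a positive multiple of $\alpha$ near $\Delta\times\partial I$. Then there are a smooth map $\rho:B\to B$, equal to the identity near $\partial B$, and a neighborhood $O$ of $\gamma$ in $B$ such that $\rho^*\alpha$ is a multiple of $\alpha'$ on $\rho^{-1}(O)$.
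\end{lemma}

\begin{proof}
Identify the plane with $\mathbb C$ so that $a=0$. By Lemma \ref{le_std}(c), there is an $\alpha'$-Legendrian arc $\gamma'\subset B$ that agrees with $\gamma$ near $\partial B$. Regard $B$ as a subset of $(\mathbb C\times\R)\cup\{\infty\}=S^3$. Close both arcs by the rest of the vertical axis, and close their contact push-offs by one fixed parallel arc outside $B$. Let $\tw(\gamma)$ and $\tw(\gamma')$ be the resulting linking numbers, for $\alpha$ and $\alpha'$ respectively. Every integer is a sum of terms $-1$ and $+2$. By Lemma \ref{le_std}(d), we may therefore arrange that
\begin{equation}\label{eq_tw}
\tw(\gamma')=\tw(\gamma).
\end{equation}

The forms $\alpha$ and $\alpha'$ orient $B$ in the same way. Choose an orientation-preserving diffeomorphism $\psi_0$ between neighborhoods of $\gamma'$ and $\gamma$ that takes $\gamma'$ to $\gamma$, matches the cooriented contact planes along the arcs, and is the identity near their ends. The forms $\alpha_s=(1-s)\alpha'+s\psi_0^*\alpha$, $0\le s\le1$, are contact near $\gamma'$. Indeed, along $\gamma'$ they have a common kernel, on which $d\alpha_0$ and $d\alpha_1$ have the same sign.

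Following Gray's argument, define $Y_s\in\ker\alpha_s$ by requiring that $\dot\alpha_s+d\alpha_s(Y_s,\cdot)$ vanish on $\ker\alpha_s$. This field vanishes along $\gamma'$ and near its ends, and its flow carries $\ker\alpha_0$ to $\ker\alpha_s$. Composing its time-one map with $\psi_0$ gives a contactomorphism $\psi=(\psi_p,\psi_\theta)$ from a thin tube $(O',\alpha')$ around $\gamma'$ to a neighborhood of $\gamma$. It is the identity near both ends of the tube.

It remains to extend $\psi$ without creating new preimages of $\gamma$. By Alexander duality, $H_1(B\setminus\gamma')$ is infinite cyclic and generated by a meridian. Restriction to the annulus $\partial B\setminus\gamma'$ is thus an isomorphism on $H^1$. Consequently, $p/|p|$ extends from a neighborhood of $\partial B$ to a smooth map $e_0$ from $B\setminus\gamma'$ to the unit circle.

On $O'\setminus\gamma'$, put $e_1=\psi_p/|\psi_p|$. The maps $e_0$ and $e_1$ agree near both ends of the tube. Hence $e_1=e_0\exp(i\sigma)$ for a smooth real function $\sigma$ that vanishes near the lower end and equals $2\pi k$, with $k\in\Z$, near the upper end.

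To compute $k$, let $\gamma^+$ be a contact push-off of $\gamma$. Then $\psi^{-1}(\gamma^+)$ is a contact push-off of $\gamma'$. Close it as above, and extend both $e_0$ and $e_1$ by $p/|p|$ outside $B$. Up to a common sign, their degrees on this closed curve are $\tw(\gamma')$ and $\tw(\gamma)$. So $k=0$ by (\ref{eq_tw}).

Take a cutoff $\chi$ supported in $O'$ and equal to one near $\gamma'$. Take also a smooth positive function $\varrho$ on $B\setminus\gamma'$, bounded by the radius of $\Delta$, that equals $|\psi_p|$ near $\gamma'$ and $|p|$ near $\partial B$. Define
\[
\rho=\big(\varrho\,e_0\exp(i\chi\sigma),\ \chi\psi_\theta+(1-\chi)\theta\big)
\]
off $\gamma'$, and $\rho=\psi$ on $\gamma'$. This map takes values in $B$, equals $\psi$ near $\gamma'$, and is the identity near $\partial B$. Also $\rho^{-1}(\gamma)=\gamma'$. By compactness, $\rho=\psi$ on $\rho^{-1}(O)$ for a sufficiently small open neighborhood $O$ of $\gamma$.
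\end{proof}

\subsection{Single Follower Formation}

We first approximate flows that move each pose along its own heading.

\begin{lemma}\label{le_flow}
Let $D$ be an open disc and $\phi$ a smooth function compactly supported in $D\times S^1$. The time-one map $h$ of $\phi V$ is a uniform limit of contact maps of $D\times S^1$ that equal the identity outside a common compact subset.
\end{lemma}

\begin{proof}
Choose closed discs $K\subset\operatorname{int}K'\subset K'\subset D$ with $\operatorname{supp}\phi\subset K\times S^1$. Let $\eta>0$ be small, let $m$ be a large even integer, and put $\delta=2\pi/m$ and $\theta_j=j\delta$ for $j\in\Z/m\Z$.

\emph{1) Correction near the planes $\theta=\theta_j$.} Let $H_j=-\phi\sin(\theta-\theta_j)$. By (\ref{eq_XH}), $X_{H_j}=\phi V$ on the plane $\theta=\theta_j$. Take cutoffs $\chi_j(\theta)$ with disjoint supports, with $\chi_j=1$ near $\theta_j$, and set
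\[
Y=\phi V+\sum_j\chi_j\,(X_{H_j}-\phi V).
\]
As the supports shrink, $Y$ tends uniformly to $\phi V$. By Gronwall's inequality, with the Lipschitz constant of $\phi V$, we may assume that the time-one map $h_1$ of $Y$ is within $\eta$ of $h$.

The field $Y$ is tangent to each plane $\theta=\theta_j$ and equals $X_{H_j}$ near it. Hence there is $\beta\in(0,\delta/4)$ such that $\alpha'=(h_1^{-1})^*\alpha$ is a positive multiple of $\alpha$ wherever $|\theta-\theta_j|<2\beta$. Also $\alpha'=\alpha$ outside $K\times S^1$. Put
\[
I_j=[\theta_j+\beta,\theta_{j+1}-\beta],\quad
\Sigma_j=[\theta_j,\theta_{j+1}],\quad
J_j=(\theta_j-\tfrac\beta2,\theta_{j+1}+\tfrac\beta2).
\]
Lemma \ref{le_layer}, applied to these arcs, $K'$ and $\eta$, gives finite sets $\Gamma_j$.

\emph{2) Correction along the arcs.} For each $j$, choose disjoint closed discs $\Delta\subset K'$ of radius at most $\eta$, centered at the points of $\Gamma_j\cap K$ and containing no other points of $\Gamma_j$. Apply Lemma \ref{le_arc} in each cylinder $\Delta\times I_j$. Extension by the identity gives a smooth map $\rho$ of $G$.

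Let $\mathcal B$ be the set where $\rho^*\alpha$ is not a multiple of $\alpha'$. The part of $\mathcal B$ outside the cylinders lies in $K\times\bigcup_jI_j$ and is fixed by $\rho$. The part inside a cylinder is mapped into that cylinder, away from a neighborhood of its axis. Therefore the closure of $\rho(\mathcal B)$ is a union of compact sets $Z_j\subset(K'\setminus\Gamma_j)\times I_j$.

\emph{3) Collapsing the remainder.} Lemma \ref{le_layer} now provides maps $\kappa_j$ for the sets $Z_j$. Let $\kappa$ be their composition, with all even indices applied first and all odd indices afterwards. For $i\ne j$, the map $\kappa_i$ is the identity near $Z_j$. So $\bigcup_jZ_j\subset\Null(\kappa)$ by (\ref{eq_null}).

The form $(\kappa\circ\rho)^*\alpha$ vanishes on $\mathcal B$ and is a multiple of $\alpha'$ elsewhere. Since $h_1^*\alpha'=\alpha$, the map
\[
\Phi=\kappa\circ\rho\circ h_1
\]
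is a contact map. The arcs $J_j$ of equal parity are disjoint, so each point is moved by at most two of the $\kappa_j$. Thus $\Phi$ differs from $h_1$ by at most $4\eta$ in position and $5\delta$ in attitude. It is the identity outside $K'_\eta\times S^1$, and for small $\eta$ it maps $D\times S^1$ into itself. Let $\eta\to0$ and $m\to\infty$.
\end{proof}

\begin{theorem}[Approximation by Contact Maps]\label{th_dense}
On a closed cooriented contact three-manifold $M$, every diffeomorphism smoothly isotopic to the identity is a uniform limit of smooth contact maps.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the uniform closure of the set of contact maps. Since $M$ is compact, $\mathcal A$ is closed under composition. Let $\mathcal L$ be the set of smooth vector fields whose flow maps all lie in $\mathcal A$. By the Lie--Trotter product formula, $\mathcal L$ is closed under addition. It contains every $X_H$. By Lemma \ref{le_flow}, it also contains $j_*(\phi V)$ for every contact embedding $j:D\times S^1\to M$ and every compactly supported $\phi$.

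By Lemma \ref{le_std}(b), each point of $M$ is the image of the identity pose under such an embedding $j$, with $D$ centered at the origin. The lift of $(p_1,p_2)\mapsto(p_1,p_2+p_1^2)$ fixes this pose and sends $V$ there to $V+2W$. Composing it with $j$ on a smaller disc gives a second embedding $j'$. The fields $j_*V$ and $j'_*V$ span $\ker\alpha$ near the given point. A finite partition of unity now shows that every vector field tangent to $\ker\alpha$ belongs to $\mathcal L$.

Any vector field $Y$ is the sum of $X_{\alpha(Y)}$ and a field tangent to $\ker\alpha$. Hence $\mathcal L$ contains all vector fields. Finally, the endpoint of a smooth isotopy is a uniform limit of finite compositions of flows, obtained by freezing its generating field on short time intervals.
\end{proof}

\begin{theorem}[Single Follower Formation]\label{th_single}
For every $\bar g\in G$ and every $\eps>0$, there is a formation law $\Phi$ with
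\[
\sup_{g\in G}\dist(\Phi(g),g\bar g)<\eps .
\]
Its gain $A$ and each derivative of $A$ are bounded on $G$.
\end{theorem}

\begin{proof}
The map $g\mapsto g\bar g$ descends to the closed contact manifold $(\R^2/\Z^2)\times S^1$. It is isotopic to the identity because $G$ is connected. By Theorem \ref{th_dense}, some contact map is at uniform distance less than $\min\{\eps,1/4\}$ from it. Let $\Phi(g)$ be the lift of its value that is nearest to $g\bar g$. Then $\Phi$ is a formation law with the required error, and its gain is periodic in $p$.
\end{proof}

\subsection{Lower Bound}

The construction uses singular points and knots. We now show that both are forced as soon as the position error drops below $L$, provided that the attitude error never equals $\pi$. For a knot $\Lambda\subset G$, define its \emph{genus} as the least genus of a compact connected orientable surface embedded in $G$ whose boundary consists of $\Lambda$ and a circle isotopic to $\{0\}\times S^1$.

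Suppose that $L>0$, and fix $a\in\R^2$. For $0<s<L$, put
\[
\Omega_s=\{(p,\theta):|p+R_\theta\bar p-a|<s\},\qquad
\mathcal R(s)=\frac{L}{\sqrt{L^2-s^2}}-1 .
\]
In the coordinates centered at $a$, the set $\Omega_s$ is the solid torus $(y-\bar p_1)^2+(z+\bar p_2)^2<s^2$. We call the circles on which $(y,z)$ is constant its \emph{parallels}.

\begin{lemma}\label{le_embed}
Let $k\ge0$ be an integer with $k\mathcal R(s)<1$. There is a contactomorphism $\iota$ from $\Omega_s$ onto a standard unknotted open solid torus in $S^3$ such that the parallels become unknots, any two of which have linking number $k$.
\end{lemma}

\begin{proof}
On $\Omega_s$ we have $y\ne0$, so we may use the contact form $-\alpha/y=dx-dz/y$. Its differential is the hyperbolic area form $dy\wedge dz/y^2$. The cross-section of $\Omega_s$ is a hyperbolic disc whose radius has hyperbolic tangent $s/L$. Its area is therefore $2\pi\mathcal R(s)$.

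Choose polar coordinates $(r,\varphi)$ on this disc in which the area form is $d(r^2d\varphi)$ and $r^2<\mathcal R(s)$. Then $-dz/y=r^2d\varphi+dF$ for a smooth function $F(y,z)$. With $\vartheta=x+F$, the contact form becomes $d\vartheta+r^2d\varphi$. Let $\iota$ be the normalization to unit length of
\[
\big(\sqrt{1-kr^2}\,e^{i\vartheta},\ re^{i(\varphi+k\vartheta)}\big).
\]
This is an embedding onto a round tube about the circle $r_2=0$. The contact form of $S^3$ pulls back to a positive multiple of
\[
(1-kr^2)\,d\vartheta+r^2(d\varphi+k\,d\vartheta)=d\vartheta+r^2d\varphi .
\]
The central parallel goes to the core circle. Every other parallel goes to a curve of type $(1,k)$ on a torus around the core, which is an unknot linking the core $k$ times. By continuity, all pairs of distinct parallels have this linking number.
\end{proof}

\begin{theorem}[Sharp Threshold and Genus Bound]\label{th_lower}
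Let $0<\eps<L$. Let $\Phi=(P,\Theta)$ be a formation law whose position error is at most $\eps$ everywhere and whose attitude error never equals $\pi$. Then the following hold.
\begin{enumerate}
\item[(i)] For every regular value $a$ of $P$, hence for almost every $a\in\R^2$, the set $P^{-1}(a)$ is a single Legendrian knot of genus at least $L^2/\eps^2-1$.
\item[(ii)] The gain $A$ is singular at some pose.
\end{enumerate}
On the other hand, there is a nonsingular formation law with position error exactly $L$ and attitude error at most $\pi/2$, for which every $P^{-1}(a)$ has genus zero.
\end{theorem}

\begin{proof}
Join $g\bar g$ to $\Phi(g)$ by the straight segment in position and the shortest arc in attitude. This defines a smooth proper homotopy $(P_t,\Theta_t)$, $0\le t\le1$. Hence $\Phi$ has degree one.

Let $a$ be a regular value of $P$, and put $\Lambda=P^{-1}(a)$. On $\Lambda$, the form $f\alpha=N_\Theta\cdot dP$ does not vanish, so $\Phi$ has positive Jacobian there by (\ref{eq_jac}). Each pose over $a$ therefore has exactly one preimage. Thus $\Phi$ maps $\Lambda$ diffeomorphically onto $\{a\}\times S^1$ and is a local contactomorphism along it. In particular, $\Lambda$ is a Legendrian knot.

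Let $k\ge0$ be the largest integer smaller than $1/\mathcal R(\eps)$. Choose $s\in(\eps,L)$ with $k\mathcal R(s)<1$, and take $\iota$ from Lemma \ref{le_embed}. We have $\Lambda\subset\Omega_s$, and we claim that
\begin{equation}\label{eq_tb}
\tb(\iota(\Lambda))=k .
\end{equation}
Consider the maps $F_t=R_{\Theta_t}^{-1}(P_t-a)$ from $G$ to $\R^2$. Since
\[
|F_t|\ge|p+R_\theta\bar p-a|-\eps,
\]
the preimages of all sufficiently small values stay in one compact subset of $\Omega_s$. For $F_0$, these preimages are parallels. For $F_1$, the preimage of zero is $\Lambda$. Along $\Lambda$, the differential of the second component of $F_1$ is $f\alpha$. Hence the preimage of $(0,\eta)$ is a contact push-off of $\Lambda$ for small $\eta>0$.

Perturb these two values slightly to regular values of the whole homotopy. Their preimages are disjoint compact oriented surfaces in $\Omega_s\times[0,1]$. After applying $\iota$, the linking numbers of their boundaries at $t=0$ and at $t=1$ are therefore equal. This proves (\ref{eq_tb}).

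Choose a diffeomorphism $G\to\Omega_s$ that is radial in the cross-section and is the identity on the closure of $\Omega_\eps$. Suppose that $\Lambda$ has genus $n$. Applying this diffeomorphism and then $\iota$ to a surface of that genus gives a surface in $S^3$ between $\iota(\Lambda)$ and an unknot. Push it into a collar of the four-ball, with the unknot at the deepest level, and cap the unknot with a disc. This shows that $g_4(\iota(\Lambda))\le n$. By Lemma \ref{le_rud},
\[
n\ge\frac{k+1}{2}\ge\frac{1}{2\mathcal R(\eps)}
=\frac{\sqrt{L^2-\eps^2}\,\big(L+\sqrt{L^2-\eps^2}\big)}{2\eps^2}
\ge\frac{L^2}{\eps^2}-1 ,
\]
which proves (i).

If $f$ never vanished, $\Phi$ would be a proper map of degree one with positive Jacobian, hence a diffeomorphism. Then $\Omega_s\setminus\Lambda$, which is diffeomorphic to $G\setminus\Lambda$, would have fundamental group $\Z^2$. The space $S^3\setminus\iota(\Lambda)$ is obtained from it by attaching a solid torus, so its group would also be abelian. A knot with abelian group is trivial \cite[Chapter 4]{Rolfsen}. Lemma \ref{le_rud} would then give $k\le-1$, a contradiction. This proves (ii).

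For the last assertion, take $(p,\theta)\mapsto(p+\bar p_2N,\theta)$ or $(p,\theta)\mapsto(p+\bar p_2N,\theta+\pi)$, whichever has the smaller attitude error. These maps pull $\alpha$ back to $\pm\alpha$, and their position error is $L$. Their level curves $\theta\mapsto(a-\bar p_2N,\theta)$ are isotopic to $\{0\}\times S^1$.
\end{proof}

\begin{remark}
Smooth dependence on velocities does not avoid this structure. Suppose that $\Phi(g_0,\xi_0,\dots,\xi_0^{(m)})$ is smooth in all its arguments, including at rest, and is feasible for every smooth reference. Apply it to $g_0(\lambda t)$, rescale time, and let $\lambda\to0$. The resulting feasible curves converge locally in $C^1$ to $\Phi(g_0(t),0,\dots,0)$. So $\Phi(\cdot,0,\dots,0)$ is a formation law, and Theorem \ref{th_lower} applies to it under the same error assumptions.
\end{remark}

\subsection{Formation Tracking}

Consider robots $0,1,\dots,n$ connected by a directed acyclic graph whose only root is the leader $0$. Let $\bar g_{0i}$ be arbitrary desired relative poses, with $\bar g_{00}$ the identity. Each follower $i$ selects one parent $j(i)$ and forms the virtual leader
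\[
g_{a_i}=\Phi_i(g_{j(i)}).
\]
Its velocity $\xi_{a_i}$ and input $u_{a_i}$ are computed from those of the parent by (\ref{eq_ff}).

\begin{theorem}[Formation Tracking]\label{th_net}
For every $\eps>0$, there are formation laws $\Phi_i$ and a constant $C$ such that the following hold for every locally integrable reference input $u_0$.
\begin{enumerate}
\item[(i)] If $\dist(g_i,g_{a_i})\to0$ for all followers, then $\limsup_{t\to\infty}\dist(g_i,g_0\bar g_{0i})\le\eps$ for all $i$.
\item[(ii)] If each follower starts at the pose and velocity of its virtual leader and applies $u_i=u_{a_i}$, then $\dist(g_i,g_0\bar g_{0i})\le\eps$ at all times. Moreover, $g_i(t)$ is a fixed function of $g_0(t)$, and
\[
|\xi_i|\le C|\xi_0|,\qquad |u_i|\le C\big(|u_0|+|\xi_0|^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar g_i=\bar g_{0j(i)}^{-1}\bar g_{0i}$. The selected edges form a spanning tree, and the product of these constants along the path from $0$ to $i$ is $\bar g_{0i}$. By continuity of multiplication, there is $\eta>0$ such that changing each factor by at most $2\eta$ changes every such product by at most $\eps$. Take $\Phi_i$ from Theorem \ref{th_single}, for the pose $\bar g_i$ and the tolerance $\eta$.

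In case (i), left invariance of the distance gives $\dist(g_{j(i)}^{-1}g_i,\bar g_i)\le2\eta$ for large $t$. Multiplying along the tree proves the claim. In case (ii), uniqueness for (\ref{eq_sys}) gives $g_i=\Phi_i(g_{j(i)})$ at all times, so the same estimate always holds. Then $g_i$ is the image of $g_0$ under a fixed composition of formation laws. The bounds follow by induction from (\ref{eq_ff}), since the gains and their derivatives are bounded.
\end{proof}

\begin{remark}
Convergence to the virtual leader is a hypothesis in (i). Achieving it for all references is a separate problem, with known obstructions for continuous feedback \cite{Liz}. None of our results relies on the convergence claims in \cite{HG}.
\end{remark}

\section{Examples}

\begin{example}
The formation example in \cite{HG} uses the relative position $\bar p=(-15,15)$, so $L=15$. Take $\bar\theta=0$, and consider laws whose attitude error never equals $\pi$. By Theorem \ref{th_lower}, no nonsingular law has a smaller worst-case position error than the one that places the follower abreast at $(0,15)$. By Theorem \ref{th_single}, there are nevertheless smooth laws with position error at most $1$. For each of them, almost every level curve of the follower's position is a knot of genus at least $224$.
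\end{example}

\begin{example}\label{ex_gain}
High accuracy also requires high gain. Let $\bar\theta=0$, and let both errors be at most $\eps<\min\{L,\pi/2\}$. When the leader turns once on the spot at the origin, the follower traces a closed curve $P(\theta)$. Integration by parts gives
\[
\Big|\oint N_\theta\cdot dP\Big|=\Big|\int_0^{2\pi}P\cdot T_\theta\,d\theta\Big|\ge2\pi(L-\eps).
\]
The nonholonomic constraint gives $|N_\theta\cdot dP|\le\sin\eps\,|dP|$. The follower therefore travels at least $2\pi(L-\eps)/\sin\eps$, and $\sup\|A\|\ge(L-\eps)/\sin\eps$.
\end{example}

\begin{example}
Theorem \ref{th_dense} applies beyond planar robots. Consider the attitude kinematics of a rigid body that can rotate about only two of its body axes. Its admissible velocities form a cooriented contact structure on $\mathrm{SO}(3)$, and right multiplication is isotopic to the identity. Hence any constant relative attitude between two such bodies can be kept to any positive tolerance by a smooth memoryless law, whatever the leader does.
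\end{example}

\section{Conclusion}

Under arbitrary reference input, an exact constant formation of nonholonomic mobile robots must be abreast. Every other formation can still be kept to any positive tolerance by a smooth function of the leader's current pose. When the attitude error never equals $\pi$, nonsingular laws reach a position error equal to the longitudinal offset and no lower. More accurate laws are singular and have knotted level curves, whose genus grows at least like the inverse square of the tolerance.

The construction is an existence result and gives no useful upper bound on the gain. It remains open whether the order $L/\eps$ in Example \ref{ex_gain} and the order $L^2/\eps^2$ in Theorem \ref{th_lower} can be attained. It would also be of interest to treat vehicles with more than three configuration variables, where the knotting argument is no longer available.

\end{document}
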